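# Rationality and Information in Bayesian Inverse Optimisation: Sharp Comparisons across Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Gibbs model of bounded rationality, an agent chooses a point of a convex body in $\mathbb R^d$ with a density that decays exponentially in a hidden linear cost, at a rate set by a temperature. We ask whether a more rational agent reveals more about that cost. Consider two agents who share the cost and the feasible set and whose temperatures have a known ratio $k>1$, and put $D=d(1-k^{-1/2})^2$. We prove that the worst case factor by which the more rational agent can lose Fisher information is $(1+o(1))D^2/6$ as $D\to\infty$. The $j$th largest such factor has worst case order $(1+D/j)^2$. For every prior and every sample size $n\ge2$, the loss of Shannon information is nevertheless at most a universal constant per coordinate. On a polytope, a fixed number of decisions of the more rational agent can reproduce one decision of the other exactly if and only if the polytope is a parallelepiped and $k$ is an integer. For fixed $k$ and large $d$, approximate reproduction costs of order $d^2$ decisions for each one reproduced, in the worst case.

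**Keywords:** inverse optimisation; bounded rationality; comparison of experiments; Fisher information; entropic barrier; log concavity

## 1. Introduction

Suppose that an auditor wants to learn the priorities of a purchasing department and may inspect the records of one of two buyers. Both pursue the same objective under the same constraints. One is careful and seldom strays far from the cheapest plan, while the other is erratic. The careful buyer seems the obvious choice. Yet mistakes are what expose a trade off, and a buyer who makes few of them may leave little to study.

Behera [1] gives a model in which this choice can be analysed. Decisions follow a Gibbs law on a polytope, a temperature measures the departure from optimality, and the objective is inferred through a posterior. That paper notes that information vanishes at infinite temperature. It also proves that the fitted direction of the objective does not depend on the temperature the analyst *assumes*. It does not examine how information depends on the temperature at which the agent *acts*. Its simulations use boxes, and on a box the Fisher information always increases as the temperature falls.

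Boxes turn out to be exceptional. We construct a polytope in a thousand variables on which dividing the temperature by four multiplies the asymptotic variance of one relative weight by more than five thousand. We also show that convexity places exact limits on such losses.

### The Gap This Paper Closes

It is known that an imperfect agent can be more informative than a perfect one [2]. With finitely many actions the reason is simple: the best action absorbs all the probability, and the loss is unbounded. On a convex body a careful agent keeps fluctuating near the optimum, and the outcome depends on the geometry. We know of no earlier determination of how large the loss can be. Our contributions, for a common feasible set and a known temperature ratio $k$, are the following.

- (i) We determine the worst case order of every eigenvalue of the relative Fisher information, jointly in the dimension, the index and $k$. For the largest eigenvalue we also find the asymptotic constant (Theorem 1).
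- (ii) We bound the loss of Shannon information by $Cd$, for every prior and every $n\ge2$. The order $d$ is attained for each fixed $k>1$ (Theorem 2).
- (iii) We classify the polytopes on which the more rational agent dominates in the sense of Blackwell, even when it is allowed any fixed number of decisions (Theorem 3).
- (iv) We show that the worst case price of approximate domination is of order $d^2$ for fixed $k>1$ (Theorem 4).

Section 2 reviews earlier work, and Sections 3 and 4 set up the comparison. Section 5 states the results, Section 6 discusses their scope, and Section 7 concludes. Appendix A contains the full proofs.

## 2. Related Work and Positioning

### 2.1. Inverse Optimisation and Reward Inference

Bayesian treatments of inverse optimisation [1,3] study the posterior for a given data generating process. Chan, Critch and Dragan [2] compare demonstrators in Markov decision processes and show that correctly modelled irrationality can help reward inference. Hsu and Mazumdar [4] determine how the sample complexity of logistic regression with Gaussian design varies with the temperature. These results do not compare temperatures for continuous choice from a convex set.

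### 2.2. Comparison of Experiments

We use the order of Blackwell [5] and the deficiency of Le Cam [6]. Comparison of exponential families is classically a question of convolution factors [7], and the first step in the proof of Theorem 3 is in that spirit. Lehmann [8] found an integer condition for comparing uniform location experiments of different widths, a one dimensional relative of ours. The new part of Theorem 3 is the geometric rigidity in every dimension.

### 2.3. Convex Geometry

The Legendre transform of the Gibbs log partition function is the entropic barrier of Bubeck and Eldan [9], whose parameter is at most $d$ [10]. Integrating its self concordance inequality bounds the loss of Fisher information by $k^{2\sqrt d}$.

For uniform laws on nested convex bodies, the inclusions of [11] compare covariances within a factor of order $d^2$. Rademacher [12] showed that the covariance determinant is not monotone under inclusion in high dimension. He also showed that monotonicity up to $C^d$ is equivalent to the slicing conjecture, which Klartag and Lehec have since proved [13]. These are the closest antecedents of Theorem 1. They concern the top eigenvalue and the determinant for nested sets. We treat a change of temperature and obtain the whole spectrum, its dependence on $k$, and the leading constant.

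## 3. Problem Setting

**Assumption 1 (Feasible geometry).** *The feasible set $K\subset\mathbb R^d$ is known, compact and convex, has nonempty interior, and is common to all decisions.*

For $a\in\mathbb R^d$ define

$$Z(a)=\int_K e^{-a\cdot x}\,dx,\qquad P_a(dx)=\frac{e^{-a\cdot x}}{Z(a)}\,\mathbf 1_K(x)\,dx. \tag{1}$$

Write $m(a)$ and $S(a)$ for the mean and covariance of $P_a$. The map $m$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $K$.

We write $h$ for differential entropy and $I$ for mutual information, and we put $|v|_M^2=v^\top Mv$. The letter $C$ denotes a universal positive constant that may change from line to line.

## 4. The Comparison Model

**Assumption 2 (Two agents).** *The agents share an unknown cost vector $c\in\mathbb R^d$. The cool agent makes decisions $X_i\sim P_c$ and the warm agent makes decisions $Y_i\sim P_{c/k}$, where $k>1$ is known. Given $c$, all decisions are independent.*

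The cost is thus measured in units of the lower temperature. The Fisher information about $c$ in one cool decision and in one warm decision is, respectively,

$$A=S(c),\qquad B=k^{-2}S(c/k). \tag{2}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^{-1}B$. An eigenvalue above one marks a feature of the objective about which the warm agent is more informative. Let $\lambda_j^*(d,k)$ be the supremum of $\lambda_j$ over all $K$ and $c$. The quantity that governs the answer is

$$D=d\,(1-k^{-1/2})^2. \tag{3}$$

We also ask whether warm decisions can be manufactured from cool ones without knowing $c$. The error in doing so is the deficiency

$$\delta_K(n,N)=\inf_Q\ \sup_{c\in\mathbb R^d}\big\|QP_c^{\otimes n}-P_{c/k}^{\otimes N}\big\|_{\rm TV}, \tag{4}$$

where $Q$ ranges over Markov kernels.

## 5. Theoretical Analysis

Assumptions 1 and 2 are in force throughout. The quantitative results start from one inequality between mean decisions.

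**Lemma 1 (Two temperature inequality).** *For all $a,b\in\mathbb R^d$,*

$$(kb-a)\cdot\big(m(b)-m(a)\big)\le kD. \tag{5}$$

At $k=1$ this reduces to the monotonicity of the mean map. The number $D$ measures how far monotonicity can fail across two temperatures.

### 5.1. Fisher Information

**Theorem 1 (Spectrum of the loss).** *For all $d\ge1$, $k>1$ and $1\le j\le d$,*

$$C^{-1}\Big(1+\frac Dj\Big)^2\le\lambda_j^*(d,k)\le C\Big(1+\frac Dj\Big)^2. \tag{6}$$

*Along any sequence of pairs $(d,k)$ with $D\to\infty$,*

$$\lambda_1^*(d,k)=(1+o(1))\,\frac{D^2}{6}. \tag{7}$$

*The lower bounds hold with polytopes that have $O(d)$ facets.*

*Complete argument in Appendix A.* Lemma 1 compares the log Laplace transforms of the two agents. Integrating that comparison over a subspace gives (6). In the extremal polytope, one coordinate has an approximately two sided exponential law for the cool agent. For the warm agent, after rescaling, it is nearly uniform on $[-D,D]$. The two variances, $2$ and $D^2/3$, explain the constant.

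Rationality can therefore be very costly, but only in a few directions. At most $CD/\sqrt L$ eigenvalues exceed any level $L\ge C$. The extremal loss concerns a ratio of two costs, so it persists when the temperature is unknown.

The bound $B\preceq C(1+D)^2A$ is preserved by averaging and by linear reparameterisation. It therefore applies to the Fisher information of the full model in [1], with any distribution of feasible sets and any affine cost map.

### 5.2. Information in the Posterior

The mutual information between $c$ and the data is the expected divergence of the posterior from the prior. On this scale the loss is small.

**Theorem 2 (Bounded loss per coordinate).** *For every prior on $\mathbb R^d$ and every $n\ge2$,*

$$I(c;Y_{1:n}\mid X_{1:n})\le Cd,\qquad\text{and hence}\qquad I(c;Y_{1:n})\le I(c;X_{1:n})+Cd. \tag{8}$$

*For each $k>1$ there is $\epsilon_k>0$ with the following property. For all sufficiently large $d$ and $n$, some polytope and some prior satisfy $I(c;Y_{1:n})\ge I(c;X_{1:n})+\epsilon_kd$.*

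*Complete argument in Appendix A.* We predict the warm decisions from the flat prior posterior of the cool ones. The logarithmic loss is at most $\frac12\sum_j\log(1+\lambda_j)+Cd$, which is $O(d)$ by (6).

No relation between $n$ and $d$ is needed, and the posterior need not be close to Gaussian.

### 5.3. Exact Imitation

**Theorem 3 (Rigidity).** *Let $K$ be a polytope, and let $c$ range over any set $\Theta\subseteq\mathbb R^d$ with nonempty interior. The following are equivalent.*

1. *For some $n$, there is a Markov kernel $Q$ with $QP_c^{\otimes n}=P_{c/k}$ for all $c\in\Theta$.*
2. *Such a kernel exists with $n=1$.*
3. *$K$ is a parallelepiped and $k$ is an integer.*

*Complete argument in Appendix A.* Exact imitation forces the complex zero set of $Z$ to be mapped into itself by multiplication by $k$. The vertex expansion of $Z$ then forces all vertices to have the same edge directions.

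On the unit cube the kernel is explicit: multiply each coordinate by $k$ and keep the fractional part. On a triangle, no fixed number of cool decisions can be converted into one warm decision.

### 5.4. Approximate Imitation

**Theorem 4 (Exchange rate).** *For all $n,N\ge1$,*

$$\delta_K(n,N)\le Cd\sqrt{N/n}. \tag{9}$$

*For every $d$ and $k$ there is a polytope $K$ such that $\delta_K(n,N)\ge1/C$ whenever $n\le D^2N/C$.*

*Complete argument in Appendix A.* We estimate $c$ from the cool decisions and simulate the warm agent at the estimate. The squared error is governed by $\sum_j\lambda_j$.

The bound on $\lambda_1$ alone would give a price of $d^3$ cool decisions per warm decision. The decay in (6) makes the sum $O(d^2)$, which matches the lower bound for fixed $k$.

## 6. Discussion

### 6.1. Merits

The upper bounds do not depend on the shape of the feasible set, the size of the cost, or the prior. They separate two goals. An analyst who wants to learn the objective as a whole loses at most a constant number of nats per coordinate by watching the more rational agent. An analyst who wants one particular trade off can need of order $d^2$ times as much data.

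### 6.2. Limitations

Both agents are assumed to follow the Gibbs law exactly. Only the bound on $\lambda_1$ is extended here to varying feasible sets. Theorem 3 is proved for polytopes only. The bounds in Theorems 2 and 4 are shown to have the right order for fixed $k$, and we do not claim this as $k\downarrow1$.

### 6.3. Directions for Future Work

Theorem 3 excludes a fixed sample size. It leaves open whether a sequential rule can imitate the warm agent exactly with $O(d^2)$ decisions on average. It would also be useful to know which structured polytopes, such as those of network flows, have bounded $\lambda_1$.

## 7. Conclusions

A more rational agent need not be more informative. Among polytopes, exact dominance is confined to parallelepipeds and integer temperature ratios. In general the loss of Fisher information can reach $(1+o(1))D^2/6$ in one direction. It decays quadratically along the spectrum, and this decay keeps the loss of Shannon information at order $d$.

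## Appendix A. Proofs

### Appendix A.1. Results Used

We use the following published facts.

**(F1)** For every $a$, $a^\top S(a)a\le d$. This is the varentropy bound for log concave laws [10,14].

**(F2)** The function $\log Z$ is self concordant [9]. The standard consequences [15, Section 4.1] are as follows. If $r=|a'-a|_{S(a)}<1$, then

$$(1-r)^2S(a)\preceq S(a')\preceq(1-r)^{-2}S(a).$$

If $r=|m(a')-m(a)|_{S(a)^{-1}}<1$, then $|a'-a|_{S(a)}\le r/(1-r)$.

**(F3)** If $V$ has a log concave density $g$ on $\mathbb R^j$, then $\|g\|_\infty^{-1}\le e^{h(V)}\le e^j\|g\|_\infty^{-1}$ [16]. Moreover,

$$\big|h(V)-\tfrac12\log\det\operatorname{Cov}V\big|\le Cj.$$

This is the slicing theorem [13] in the entropy form of [16].

**(F4)** Let $\psi$ be closed and convex on $\mathbb R^j$ with $0<\int e^{-\psi}<\infty$, and let $\psi^*$ be its Legendre transform. Then $\int e^{-\psi}\int e^{-\psi^*}\ge C^{-j}$ [17]. The product is at most $(2\pi)^j$ if $e^{-\psi}$ has barycentre zero [18].

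The next lemma is a functional form of volume estimates in [19]. We include a proof.

**Lemma 2.** *Let $V$ be a centred log concave vector in $\mathbb R^j$ with nonsingular covariance $\Sigma$, and put $L(u)=\log\mathbb Ee^{u\cdot V}$. Then*

$$\Big|\log\int e^{-L(u)}\,du+\tfrac12\log\det\Sigma\Big|\le Cj.$$

*Proof.* Let $g=e^{-\varphi}$ be the density and write $h=h(V)$. For any $y$, substitute $(x+y)/2$ for the integration variable and use log concavity:

$$e^{L(u)}\ge2^{-j}e^{(u\cdot y-\varphi(y))/2}\int e^{u\cdot x/2}\sqrt{g(x)}\,dx. \tag{10}$$

The last integral is at least $e^{h/2}$ by Jensen's inequality. Optimising over $y$ gives $e^{-L}\le2^je^{-h/2}e^{-\varphi^*/2}$.

Convexity gives $e^{-\varphi^*(u)/2}\le\|g\|_\infty^{1/2}e^{-\varphi^*(u/2)}$. With (F4) and (F3), it follows that $\int e^{-L}\le C^je^{-h}$.

For the reverse bound, (10) at $u=0$ gives $(\int\sqrt g)^2\le4^j/\|g\|_\infty\le4^je^h$. Also $e^{L}\le e^{(\varphi/2)^*}\int\sqrt g$. Applying (F4) to $\varphi/2$,

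$$\int e^{-L}\ge C^{-j}\Big(\int\sqrt g\Big)^{-2}\ge(4C)^{-j}e^{-h}.$$

The claim now follows from (F3). $\square$

### Appendix A.2. The Two Temperature Inequality

*Proof of Lemma 1.* Define $H$ on the interior of $K$ by $H(m(a))=h(P_a)=\log Z(a)+a\cdot m(a)$. At $m(a)$ its gradient is $a$ and its Hessian is $-S(a)^{-1}$. Hence $G=e^{H/d}$ has Hessian

$$\frac Gd\Big(\frac{aa^\top}{d}-S(a)^{-1}\Big),$$

which is negative semidefinite by (F1). This concavity is the usual reformulation of the barrier parameter.

Put $g=G(m(b))/G(m(a))$. The tangent inequalities at the two points read

$$a\cdot(m(b)-m(a))\ge d(g-1),\qquad b\cdot(m(a)-m(b))\ge d(g^{-1}-1).$$

Adding the first to $k$ times the second gives

$$(kb-a)\cdot(m(b)-m(a))\le d\Big(k+1-g-\frac kg\Big)\le d(\sqrt k-1)^2=kD.\qquad\square$$

Fix $c$, write $m=m(c)$, and define

$$\Lambda(v)=\log\mathbb Ee^{v\cdot(X-m)},\qquad\Gamma(v)=\log\mathbb Ee^{v\cdot(Y-m)/k}.$$

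For a fixed $v$, put $\Lambda_v(s)=\Lambda(sv)$ and $\Gamma_v(t)=\Gamma(tv)$. Taking $a=c-sv$ and $b=(c-tv)/k$ in (5) yields

$$(s-t)\big(\Gamma_v'(t)-\Lambda_v'(s)/k\big)\le D\qquad\text{for all }s,t\in\mathbb R. \tag{11}$$

### Appendix A.3. Upper Bounds in Theorem 1

*The spectrum.* Since $\Lambda_v$ is nonnegative and convex and vanishes at zero, $0\le\Lambda_v'(1)\le\Lambda(2v)$. Taking $s=1$ in (11) gives $\Gamma_v'(t)\le2D+\Lambda(2v)$ for $0\le t\le1/2$. Integrate up to $t_0=j/(2(j+D))$:

$$\Gamma(t_0v)\le j+\Lambda(2v)\qquad\text{for all }v. \tag{12}$$

Restrict $v$ to the span of the first $j$ eigenvectors of $A^{-1}B$. Choose coordinates there in which $A$ is the identity and $B=\operatorname{diag}(\lambda_1,\dots,\lambda_j)$.

The functions $\tilde\Lambda(v)=\Lambda(v)+\Lambda(-v)$ and $\tilde\Gamma(v)=\Gamma(v)+\Gamma(-v)$ are log Laplace transforms of differences of independent copies. These differences are centred and log concave, with covariances $2A$ and $2B$. By (12),

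$$\int_{\mathbb R^j}e^{-\tilde\Gamma(t_0v)}\,dv\ge e^{-2j}\int_{\mathbb R^j}e^{-\tilde\Lambda(2v)}\,dv.$$

Lemma 2 turns this into $t_0^{-j}(\lambda_1\cdots\lambda_j)^{-1/2}\ge C^{-j}$. Therefore

$$\lambda_j\le(\lambda_1\cdots\lambda_j)^{1/j}\le Ct_0^{-2},$$

which is the upper bound in (6).

*The constant.* Take any sequence of models with $D\to\infty$. It suffices to show that every subsequence has a further subsequence along which $\limsup\lambda_1/D^2\le1/6$.

Let $v$ be a top eigenvector with $|v|_A=1$, and put

$$U=v\cdot(X-m),\qquad W=\frac{v\cdot(Y-m)}{kD}.$$

Both variables are log concave. The variable $U$ has mean zero and variance one, and $\operatorname{Var}W=\lambda_1/D^2$.

Along a subsequence, $U$ converges in law to a log concave variable $U_\infty$ of variance one, with density $f=e^{-\varphi}$. Let $r_+=\sup\varphi'$ and $r_-=-\inf\varphi'$, with the value $\infty$ on a side where the support is bounded.

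If $-r_-<s<r_+$, then $\Lambda_v'(s)$ stays bounded along the subsequence. Indeed, the densities converge pointwise away from the endpoints of the limiting support. For $0<s<s'<r_+$, a secant of $\varphi$ with slope above $s'$ gives, by convexity, a uniform bound $O(e^{-s'x})$ on their right tails. The left tails are treated in the same way.

Let $\gamma(u)=\log\mathbb Ee^{uW}=\Gamma_v(u/D)$. Inequality (11) becomes

$$\Big(s-\frac uD\Big)\Big(\gamma'(u)-\frac{\Lambda_v'(s)}{kD}\Big)\le1.$$

Pass to the limit with $s$ fixed, and then let $s$ approach $r_+$ or $-r_-$. For every $u$,

$$-1/r_-\le\liminf\gamma'(u)\le\limsup\gamma'(u)\le1/r_+.$$

Along a further subsequence, $W$ therefore converges, with all its moments, to a log concave law on $[-1/r_-,1/r_+]$, possibly a point mass.

A log concave law on an interval of length $\ell$ has variance at most $\ell^2/12$. To see this, compare it with the truncated exponential law on that interval with the same mean. The difference of the densities has sign pattern $-,+,-$, so the truncated exponential has the larger variance. On the unit interval, with rate $\beta$, that variance is $\beta^{-2}-(2\sinh(\beta/2))^{-2}\le1/12$. Consequently

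$$\limsup\frac{\lambda_1}{D^2}\le\frac{(r_+^{-1}+r_-^{-1})^2}{12}\le\frac{r_+^{-2}+r_-^{-2}}6. \tag{13}$$

It remains to show that $r_+^{-2}+r_-^{-2}\le1$. Let $\chi$ be the quantile function of $U_\infty$. The derivative of $f\circ\chi$ lies in $[-r_+,r_-]$, and $f\circ\chi$ vanishes at an endpoint whenever the corresponding $r_\pm$ is finite. Hence

$$1/\chi'(p)=f(\chi(p))\le\min\{r_-p,\ r_+(1-p)\}.$$

The right side is the corresponding function for $E_1/r_+-E_2/r_-$, where $E_1,E_2$ are independent standard exponentials. Every quantile increment of $U_\infty$ is thus at least that of this variable. Since a variance equals $\frac12\iint(\chi(p)-\chi(p'))^2\,dp\,dp'$, we obtain $1\ge r_+^{-2}+r_-^{-2}$. If both rates are infinite this is trivial. Together with (13), this proves the upper bound in (7). $\square$

### Appendix A.4. The Extremal Polytope

Let $q\ge1$, and put $b=\sqrt k-1$ and $D_q=q(1-k^{-1/2})^2$. Use coordinates $(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^q$, write $\rho=\|z\|_\infty$, and take the cost to be $t$. Define

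$$K_T=\big\{(t,y,z):\ \rho+\max\{|y|,\ b(\rho-q)\}\le t\le T\big\}. \tag{14}$$

This polytope has at most $6q+1$ facets. Its Gibbs moments converge as $T\to\infty$, so we compute with $T=\infty$. By symmetry, $y$ is centred and uncorrelated with the other coordinates. Hence $B_{yy}/A_{yy}$ is an eigenvalue of $A^{-1}B$.

For $r\ge0$,

$$\int e^{-\max(|y|,r)}\,dy=2(1+r)e^{-r},\qquad\int y^2e^{-\max(|y|,r)}\,dy=2\Big(2+2r+r^2+\frac{r^3}3\Big)e^{-r}. \tag{15}$$

*The cool agent.* After integrating out $t$, the pair $(\rho,y)$ has density proportional to $\rho^{q-1}e^{-\rho-\max(|y|,r)}$, where $r=b(\rho-q)_+$. Taking expectations with $\rho\sim\mathrm{Gamma}(q,1)$,

$$A_{yy}=\frac{\mathbb E[(2+2r+r^2+r^3/3)e^{-r}]}{\mathbb E[(1+r)e^{-r}]}.$$

The numerator is at most $2$, and the denominator is at least $\mathbb P(\rho\le q)\ge1/2$. Thus $A_{yy}\le4$.

The gamma density is at most $C/\sqrt q$, so the event $\{\rho>q\}$ contributes at most $C/(b\sqrt q)\le CD_q^{-1/2}$ to the numerator. Hence also $A_{yy}\le2+CD_q^{-1/2}$.

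*The warm agent.* For the rescaled decision $Y/k$, the same density formula holds with $r=\tilde r_+$, where $\tilde r=b(\rho-q/k)$. The density of $\rho$ is then proportional to

$$\rho^{q-1}e^{-\sqrt k\rho}\cdot(1+r)e^{\tilde r-r}.$$

Under the gamma law given by the first factor, $\mathbb E\tilde r=b(q/\sqrt k-q/k)=D_q$. The second factor is increasing in $\tilde r$, so reweighting by it can only raise this mean. By (15), $\mathbb E[y^2\mid\rho]\ge r^2/3$. Jensen's inequality now gives $B_{yy}\ge D_q^2/3$.

We have shown that

$$\lim_{T\to\infty}\frac{B_{yy}}{A_{yy}}\ge\frac{D_q^2}{3\min\{4,\ 2+CD_q^{-1/2}\}}. \tag{16}$$

*Lower bounds in Theorem 1.* Taking $q=d-2$ in (16) completes the proof of (7).

If $d\ge3j$, take a product of $j$ copies of (14) with $q=\lfloor d/j\rfloor-2\ge d/(4j)$, and fill the remaining dimensions with intervals. This gives $\lambda_j^*\ge(D/j)^2/C$.

On a cube with all costs tending to infinity, every $\lambda_j$ tends to one, so $\lambda_j^*\ge1$. As $D/j<3$ when $d<3j$, the two bounds together give the lower bound in (6). $\square$

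In (14) the cost of $t$ is one and the cost of $y$ is zero. The asymptotic variances for estimating their ratio are therefore $1/A_{yy}$ and $1/B_{yy}$, whether or not the temperature is known. With $d=1000$ and $k=4$, the right side of (16) is at least $249.5^2/12>5000$, as stated in Section 1.

### Appendix A.5. Information in the Posterior

*Proof of Theorem 2.* For any conditional density $\pi(y_{1:n}\mid x_{1:n})$,

$$I(c;Y_{1:n}\mid X_{1:n})\le\sup_c\ \mathbb E_c\log\frac{p_{c/k}(Y_{1:n})}{\pi(Y_{1:n}\mid X_{1:n})}, \tag{17}$$

where $p_{c/k}$ is the joint density of the warm sample. Take $\pi$ to be the predictive density under the flat prior posterior from $X_{1:n}$. This posterior is proper because the sample mean $\bar X$ lies in the interior of $K$ almost surely.

Fix $c$, and put

$$\xi=\sum_i(X_i-m),\qquad\xi'=\frac1k\sum_i\big(Y_i-m(c/k)\big).$$

Let $\Psi$ and $\Psi'$ be their log Laplace transforms. The logarithm in (17) equals

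$$\log\int e^{u\cdot\xi-\Psi(u)}\,du-\log\int e^{u\cdot(\xi+\xi')-\Psi(u)-\Psi'(u)}\,du. \tag{18}$$

The second logarithm is a convex function of the centred vector $\xi+\xi'$. By Jensen's inequality and Lemma 2, its expectation is at least

$$-\tfrac12\log\det\big(n(A+B)\big)-Cd. \tag{19}$$

For the first logarithm, define $\hat c$ by $m(\hat c)=\bar X$, and put $\kappa=\mathrm{KL}(P_{\hat c}\|P_c)$. The exponent is maximised at $u=c-\hat c$, with value $n\kappa$. Translating to that point and applying Lemma 2 under $P_{\hat c}$ bounds the first logarithm by

$$n\kappa-\tfrac12\log\det\big(nS(\hat c)\big)+Cd.$$

We have $h(P_{\hat c})=h(P_c)+c\cdot(\bar X-m)-\kappa$. By (F3), the expectation of the first logarithm is therefore at most

$$(n+1)\mathbb E\kappa-\tfrac12\log\det(nA)+Cd. \tag{20}$$

The conditional law of $X_1$ given $\bar X$ has mean $\bar X$. Among laws with that mean, $P_{\hat c}$ minimises the divergence from $P_c$. Writing $\bar X_l$ for the average of $l$ decisions,

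$$\mathbb E\kappa\le I(X_1;\bar X)=h(n\bar X_n)-h\big((n-1)\bar X_{n-1}\big)\le d\log\frac n{n-1}.$$

The last step uses $h(\bar X_n)\le h(\bar X_{n-1})$, a known property of log concave averages [20]. Indeed, if $e^{-\varphi}$ is the density of $\bar X_{n-1}$, then $\varphi$ is convex and $\bar X_n$ is the average of the $n$ leave one out means. So $h(\bar X_n)\le\mathbb E\varphi(\bar X_n)\le\mathbb E\varphi(\bar X_{n-1})$.

Thus $(n+1)\mathbb E\kappa\le Cd$ for $n\ge2$. Combining (17)–(20) with (6),

$$I(c;Y_{1:n}\mid X_{1:n})\le\tfrac12\sum_j\log(1+\lambda_j)+Cd\le\sum_{j=1}^d\log\Big(1+\frac dj\Big)+Cd.$$

The last sum is $\log\binom{2d}d\le d\log4$. The chain rule gives the second inequality in (8).

For the lower bound, fix $k$ and use (16) to choose $q$ and $T$ with $B_{yy}>A_{yy}$. Give the cost of $y$ the values $\pm n^{-1/2}$ with equal probability, and keep the other costs fixed.

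The log likelihood ratio between these two values is asymptotically normal, and the posterior entropy is a bounded continuous function of it. The two mutual informations therefore converge to $\iota(A_{yy})$ and $\iota(B_{yy})$. Here $\iota(s)$ is the information about a fair sign $\sigma$ in an observation from $\mathcal N(\sigma\sqrt s,1)$, which is strictly increasing in $s$.

Take $\lfloor d/(q+2)\rfloor$ independent copies, and fill the remaining dimensions with intervals of known cost. Mutual information adds over the copies, which gives an excess of at least $\epsilon_kd$. $\square$

### Appendix A.6. Exact Imitation

*Proof of Theorem 3.* Statement 2 trivially implies statement 1.

Suppose that statement 3 holds. By an affine change of coordinates, take $K=[0,1]^d$, so that the coordinates of $X$ are independent. The fractional part of $k$ times the $i$th coordinate has density proportional to

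$$\sum_{l=0}^{k-1}e^{-c_i(y+l)/k}\ \propto\ e^{-c_iy/k}.$$

This proves statement 2. It remains to derive statement 3 from statement 1.

*Step 1: the zero set.* For a Borel set $E\subseteq K$, define the entire functions

$$Z_E(z)=\int_Ee^{-z\cdot x}\,dx,\qquad J_E(z)=\int_{K^n}Q(x,E)\,e^{-z\cdot\sum_ix_i}\,dx.$$

Statement 1 gives $J_E(z)Z(z/k)=Z_E(z/k)Z(z)^n$ on an open subset of $\mathbb R^d$, and hence on $\mathbb C^d$. For each $w$ there is an $E$ with $Z_E(w)\ne0$. Writing $F(z)=Z(-z)$, we conclude that

$$F(w)=0\quad\Longrightarrow\quad F(kw)=0. \tag{21}$$

The vertex formula of Brion and Lawrence [21, Chapter 8] states that

$$F(z)=\sum_vR_v(z)\,e^{z\cdot v}. \tag{22}$$

The sum is over the vertices. The function $R_v$ is the rational continuation of $\int e^{z\cdot x}dx$ over the cone of feasible directions at $v$. It is nonzero and homogeneous of degree $-d$. Its poles lie on the hyperplanes $z\cdot e=0$, where $e$ is an edge at $v$.

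Call $z$ *generic* if $z\cdot e\ne0$ for every edge $e$ and $R_v(z)\ne0$ for every vertex $v$.

*Step 2: a region without zeros.* Suppose that $z$ is generic and that $\operatorname{Re}z$ is maximised over $K$ at a single vertex $v$. By (22),

$$s^de^{-sz\cdot v}F(sz)\to R_v(z)\ne0\qquad(s\to\infty).$$

Taking $s=k^l$ and using (21) shows that $F(z)\ne0$.

*Step 3: the vertex terms are proportional.* Let $[v,v']$ be an edge and put $e=v'-v$. Take a generic $w$ whose real part is maximised exactly on this edge. Such $w$ form a nonempty, relatively open subset of the real hyperplane $\{\operatorname{Re}w\cdot e=0\}$. They satisfy $w\cdot e=i\eta$ with $\eta$ real and nonzero.

Choose a real vector $a$ with $a\cdot e=1$, and put $z=sw+\zeta a$. Let $s\to\infty$ through multiples of $2\pi/|\eta|$. Then, locally uniformly in $\zeta\in\mathbb C$,

$$s^de^{-z\cdot v}F(z)\to R_v(w)+R_{v'}(w)e^\zeta.$$

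Suppose that $|R_v(w)|\ne|R_{v'}(w)|$. The limit then has a zero $\zeta_0$ with $\operatorname{Re}\zeta_0\ne0$. By Hurwitz's theorem, $F$ has zeros $z_s=sw+\zeta_sa$ with $\zeta_s\to\zeta_0$. For large $s$ these zeros are generic, and $\operatorname{Re}z_s$ is maximised at exactly one of $v,v'$. This contradicts Step 2.

Hence $|R_v/R_{v'}|=1$ at every such $w$. The ratio is homogeneous of degree zero, so its modulus is also one at $e^{i\phi}w$ for real $\phi$. These points fill an open subset of $\mathbb C^d$, because $\operatorname{Re}(iw\cdot e)=-\eta\ne0$. A holomorphic function of constant modulus is constant. Since the edge graph is connected, all the $R_v$ are nonzero constant multiples of one another.

*Step 4: the shape.* By Fatou's lemma, $R_v(z)\to\infty$ when a real $z$ approaches a facet of the normal cone at $v$ from inside. So $R_v$ has a pole along $\{z\cdot e=0\}$ exactly when $e$ is parallel to an edge at $v$. By Step 3, all vertices have the same edge directions $e_1,\dots,e_L$, up to sign.

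Each vertex normal cone is therefore obtained by fixing the signs of $z\cdot e_1,\dots,z\cdot e_L$, and it has a facet on each of the $L$ hyperplanes. Crossing the $i$th facet changes only the $i$th sign and leads into another normal cone. All $2^L$ sign patterns thus occur.

A linear relation among the $e_i$ would exclude one sign pattern, so they are independent. They also span $\mathbb R^d$, so $L=d$. The normal fan is that of a cube in the basis $e_1,\dots,e_d$, and $K$ is a parallelepiped.

Finally, map $K$ to $[0,1]^d$. Then $F(2\pi i,0,\dots,0)=0$, and (21) gives $e^{2\pi ik}=1$. Hence $k$ is an integer. $\square$

### Appendix A.7. Approximate Imitation

*Proof of Theorem 4.* For (9) we may assume $n\ge d^2$. Let the kernel compute $\hat c$ from $m(\hat c)=\bar X$ and return $N$ independent draws from $P_{\hat c/k}$.

Put $r=|\bar X-m|_{A^{-1}}$, so that $\mathbb Er^2=d/n$. If $r\le1/4$, then (F2) gives $|\hat c-c|_A\le4r/3$. Moreover,

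$$\bar X-m=-\bar S(\hat c-c),$$

where $\bar S$ is the average of $S$ along the segment from $c$ to $\hat c$, and $-CrA\preceq\bar S-A\preceq CrA$. Hence $|\hat c-c+A^{-1}(\bar X-m)|_A\le Cr^2$, and so

$$|\hat c-c|_B\le|A^{-1}(\bar X-m)|_B+C\sqrt{\lambda_1}\,r^2.$$

The first term has second moment $n^{-1}\sum_j\lambda_j$, which is at most $Cd^2/n$ by (6). Therefore

$$\mathbb E\big[|\hat c-c|_B;\ r\le1/4\big]\le\frac{Cd}{\sqrt n}+\frac{Cd^2}n\le\frac{Cd}{\sqrt n}.$$

Next,

$$\big\|P_{\hat c/k}^{\otimes N}-P_{c/k}^{\otimes N}\big\|_{\rm TV}\le C\sqrt N\,|\hat c-c|_B.$$

This follows from (F2) and Pinsker's inequality when $|\hat c-c|_B\le1/2$, and it is trivial otherwise. Averaging over the data and adding $\mathbb P(r>1/4)\le16d/n$ proves (9).

For the lower bound, Theorem 1 supplies a polytope and a cost $c$ with $\lambda_1\ge D^2/C$. Let $v$ be a top eigenvector with $|v|_B^2=1/(16N)$, and compare $c$ with $c+v$.

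By (F2), the function $\psi(s)=\log Z((c+sv)/k)$ satisfies $\psi''\ge1/(32N)$ on $[0,1]$. The Hellinger affinity of the two warm samples is therefore

$$\exp\Big\{N\big[\psi(\tfrac12)-\tfrac12\psi(0)-\tfrac12\psi(1)\big]\Big\}\le e^{-1/256}.$$

Their total variation distance is at least $1-e^{-1/256}$.

On the other hand, $|v|_A^2=1/(16N\lambda_1)$. If $n\le N\lambda_1$, then (F2) and Pinsker's inequality bound the distance between the two cool samples by $\sqrt{n/(16N\lambda_1)}$. A kernel cannot increase total variation, so the triangle inequality gives

$$2\delta_K(n,N)\ge1-e^{-1/256}-\sqrt{\frac n{16N\lambda_1}}.$$

The right side is bounded below by a positive universal constant when $n\le D^2N/C$, for $C$ large enough. $\square$
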